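\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sparse Regression Codes Achieve the Capacity of Non-coherent
Frequency-Selective Rayleigh Channels with Many Receive Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large receive array must learn many fading coefficients from a short
packet. We study this situation for Rayleigh fading that is known to neither
end of the link. The numbers of transmit antennas and multipath taps are
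fixed, while the number of receive antennas grows in proportion to the block
length at constant array gain. The receive antennas (or beams) fade
independently, each with its own known, bounded covariance across taps and
transmit antennas. We find the capacity in this limit at every signal-to-noise
ratio (SNR) and prove a strong converse. We show that sparse regression codes
(SPARCs) with Gaussian dictionaries and outer Reed--Solomon codes attain it
with a decoder of cubic complexity. The decoder follows the successive
combining principle of maximum likelihood matching pursuit, with a different
partial metric. For independent taps of equal power, we obtain the capacity in
closed form above an explicit SNR, and the ergodic capacity in closed form at
every SNR. For flat fading with one transmit antenna, pilot-based estimation
followed by maximal ratio combining is strictly suboptimal, and its rate tends
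to half the capacity as the number of antennas per symbol grows.
\end{abstract}

\begin{IEEEkeywords}
Sparse regression codes, non-coherent capacity, frequency-selective fading,
massive MIMO, successive combining
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ow-latency} links use short packets and rely on many receive
antennas for reliability. Every antenna and every resolvable path adds an
unknown coefficient, so the number of unknowns can be comparable to the length
of the packet. Not knowing the channel then costs a constant fraction of the
rate. One would like to know how much of this cost is unavoidable, and whether
an efficient receiver can avoid the rest.

Kancharana, Sinha and Kannu \cite{KSK} proposed sparse regression codes
(SPARCs) for this purpose in flat-fading single-input multiple-output (SIMO)
channels. Their decoder, maximum likelihood matching pursuit (MLMP), keeps the
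detected columns inside a partial likelihood metric instead of cancelling
them. They call this \emph{successive combining}. They found in simulations
that it beats pilot-aided polar codes, and they posed the extension to
multiple-input multiple-output (MIMO) frequency-selective channels as an open
direction. We treat that extension when the number of receive antennas is
proportional to the block length. We show that, with a suitable partial metric,
successive combining reaches the largest rate of any code under any decoder.

\subsection{Existing literature on SPARCs and non-coherent capacity}
SPARCs achieve the capacity of the additive Gaussian channel under least
squares decoding \cite{JB12}, successive decoding \cite{JB14} and approximate
message passing \cite{RGV}. Recent work treats coherent MIMO multiple access
\cite{Yan}. Designs for unknown fading appear in \cite{KSK,FCC,PPP}.

For flat block fading, the structure of the optimal non-coherent input was
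found in \cite{MH}, and high-SNR expansions of capacity in \cite{ZT,YDR}.
Lower bounds come from training \cite{HH} and, through the replica method,
from successive decoding in which decoded data serve as pilots \cite{TMVT}.
For selective fading there are wideband limits and finite-bandwidth bounds
\cite{TT,MG,DSBS}. The closest capacity results for large arrays are those of
\cite{GC1,GC2}, which give the order of growth in the number of antennas, the
bandwidth and the coherence length. Universal decoding of random spherical
codes over unknown MIMO multipath channels is studied in \cite{EF}, with a
focus on error exponents. We know of no earlier exact capacity for the
frequency-selective problem considered here.

Our received signal is a low-rank matrix plus noise. Such matrices have a
spectral phase transition \cite{BBP}. For a \emph{given} product or spherical
prior, their mutual information can be computed by spherical integrals
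\cite{GM} or replica-symmetric formulas \cite{Mio,Ree,CMX}. The inner
minimisation in our capacity formula is of this known type. A coding theorem
also needs a bound that holds for every codebook, an optimisation over the
input spectrum, and a decoder. These are the subject of this paper.

\subsection{Our contribution}
Throughout, the fading is Gaussian with known statistics, each receive antenna
sees a fixed number of coefficients, and the ratio of antennas to block length
tends to $\beta\in(0,\infty)$. Section \ref{sec:model} lists the assumptions.
\begin{itemize}
\item We give a single-letter formula for the capacity, with a strong converse
(Theorem \ref{thm:main}). It allows any power delay profile, correlation among
taps and transmit antennas, and profiles that differ between receive beams.

\item We show that SPARCs achieve every smaller rate with vanishing block
error probability. The decoder needs one eigendecomposition and $O(N^3)$
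further operations at block length $N$. It never estimates the channel.

\item For $\nu$ independent taps of equal power, we solve the optimisation
above an explicit SNR (Theorem \ref{thm:closed}). The answer depends on $\nu$
and $\beta$ only through $\nu\beta$. This also gives the minimum energy per
bit, and the ergodic capacity at every SNR (Corollary \ref{cor:erg}).

\item For the flat SIMO channel of \cite{KSK}, we compute the loss of the
pilot-aided receiver used there as a benchmark (Proposition \ref{prop:pat}).
\end{itemize}
The results are asymptotic. They concern Gaussian dictionaries, and we make no
claim about the mutually unbiased bases or the unmodified decoder of
\cite{KSK}.

Several of our tools are borrowed. Layered decoding with an outer
Reed--Solomon code follows \cite{JB12,JB14}. The rate in
Lemma \ref{lem:code} is a generalised mutual information in the sense of
\cite{MKLS}, and the decoder's matrix plays a role similar to the Bethe Hessian
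\cite{SKZ}. The converse is an interpolation in the style of Guerra \cite{Gue},
and its strong form uses the Poincar\'e inequality as in \cite{PV}.

\subsection{Outline of the paper}
Section \ref{sec:back} defines the channel, the capacity formula and the
encoder. Section \ref{sec:dec} derives the decoder and states the main theorem.
Section \ref{sec:closed} gives the closed forms, and Section \ref{sec:pat}
compares them with pilot-aided transmission. Section \ref{sec:conc} concludes.
The longer proofs are in the appendices.

\subsection{Notations}
We write $A^*$ for the conjugate transpose, $\I$ for the identity, and
$A\preceq B$ when $B-A$ is positive semidefinite. The Euclidean and operator
norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. A scalar
function acts on a Hermitian matrix through its eigenvalues. Relative entropy
is $\KL$, and $\CN$ is the circular Gaussian law. Logarithms are natural and
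rates are in nats per channel use. Constants in $O(\cdot)$ may depend on every
parameter that is held fixed as $N\to\infty$.

\section{Background/Preliminaries}\label{sec:back}

\subsection{Unknown frequency-selective channel}\label{sec:model}
A block has $N$ channel uses, and there are $N_t$ transmit and $D$ receive
antennas. In use $j$ the transmitter sends the row vector $s_j^*$, where
$s_j\in\mathbb{C}^{N_t}$. Antenna $i$ observes
\begin{equation}\label{eq:model}
y_i(j)=s_j^*B_jh_i+v_i(j).
\end{equation}
Here $B_j\in\mathbb{C}^{N_t\times r}$ is known, $h_i\in\mathbb{C}^r$ is unknown
at both ends, and the noise is i.i.d.\ $\CN(0,1)$. The input, fading and noise
are independent. The codeword $s=(s_1,\dots,s_N)$ has dimension $n=NN_t$ and
must satisfy $\|s\|^2\le\rho N$. We assume the following as $N\to\infty$.
\begin{itemize}
\item[(A1)] $N_t$ and $r$ are fixed, and $\beta_N=D/N\to\beta\in(0,\infty)$.
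\item[(A2)] The $h_i\sim\CN(0,\Sigma_i/D)$ are independent, with known
$0\preceq\Sigma_i\preceq\I$. The empirical law of the $\Sigma_i$ converges
weakly to the law of a random matrix $\Sigma$.
\item[(A3)] $\|B_j\|\le1$. The empirical law of the $B_j$ converges weakly to a
law $\pi$ whose support contains every $B_j$.
\end{itemize}
The factor $1/D$ keeps the array gain constant, as in \cite{KSK}. The flat SIMO
channel of that paper has $N_t=r=1$ and $B_j=\Sigma_i=1$. A MIMO channel with
$\nu$ taps and a cyclic prefix becomes \eqref{eq:model} after a Fourier
transform, with $r=\nu N_t$ and
\begin{equation}\label{eq:taps}
B_j=\I_{N_t}\otimes b_j^*,\qquad
b_j=\nu^{-1/2}\big(e^{2\pi\mathrm{i}jl/N}\big)_{l=0}^{\nu-1}.
\end{equation}
The delay profile and transmit correlation enter through $\Sigma_i$. Receive
correlation is covered whenever (A2) holds after a unitary change from antennas
to beams.

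Let $X(s)$ be the $N\times r$ matrix with rows $s_j^*B_j$. With the $y_i$,
$h_i$ and $v_i$ as columns, the model reads $Y=X(s)H+V$. We have
$\|X(s)\|_F\le\|s\|$. We call $G(s)=X(s)^*X(s)/N$ the \emph{Gram matrix} of $s$.

\subsection{Capacity formula}
For an $r\times r$ matrix $P\succeq0$, define
\begin{align}
\psi(P)&=\E\big[\tr\Sigma P-\beta\log\det(\I+\Sigma P/\beta)\big],
\label{eq:psi}\\
\Lambda(P)&=\nabla\psi(P)
=\E\big[\Sigma-(\I+\Sigma P/\beta)^{-1}\Sigma\big].\nonumber
\end{align}
The function $\psi$ is convex and $0\preceq\Lambda(P)\preceq\I$. An \emph{input
spectrum} is a measurable map $B\mapsto Q(B)\succeq0$ into the $N_t\times N_t$
matrices. Put $\Gamma(Q)=\int B^*QB\,d\pi$ and
\begin{align}
U(Q,P)&=\int\log\det\big(\I+QB\Lambda(P)B^*\big)\,d\pi
+\Big[\psi(\Gamma(Q))-\psi(P)-\tr\Lambda(P)\big(\Gamma(Q)-P\big)\Big],
\label{eq:U}\\
C(\rho)&=\sup_{Q:\ \int\tr Q\,d\pi\le\rho}\ \inf_{P\succeq0}\ U(Q,P).
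\label{eq:C}
\end{align}
The first term of $U$ is a coherent rate, in which $\Lambda(P)$ is the gain of a
channel estimate trained on a signal with Gram matrix $P$. The bracket is
nonnegative by convexity.

We also need finite-$N$ versions. Let
\[
\psi_i(P)=\tr\Sigma_iP-\beta_N\log\det(\I+\Sigma_iP/\beta_N),\qquad
M_i(P)=(\I+\Sigma_iP/\beta_N)^{-1}\Sigma_i .
\]
Then $0\preceq M_i(P)\preceq\Sigma_i$ and $\nabla\psi_i=\Sigma_i-M_i$. The
average $\bar\psi=D^{-1}\sum_i\psi_i$ and its gradient converge to $\psi$ and
$\Lambda$ uniformly on bounded sets. We write $\bar\Sigma=D^{-1}\sum_i\Sigma_i$.

\subsection{SPARC encoding}
Call a spectrum \emph{regular} if it takes finitely many values, all positive
definite, is continuous $\pi$-almost everywhere, and has
$\int\tr Q\,d\pi<\rho$. Regular spectra suffice in \eqref{eq:C}, by
Lemma \ref{lem:U} in Appendix \ref{app:U}. Fix one, put $Q_j=Q(B_j)$, and let
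$\mathbf{Q}$ be the block-diagonal matrix with blocks $Q_j$.

The dictionary has i.i.d.\ $\CN(0,\I_n)$ columns. Each section has $q$ columns,
where $q$ is the power of two in $[N,2N)$. The sections are grouped into a fixed
number $J$ of layers, and layer $\ell\in\{0,\dots,J-1\}$ has $K_\ell$ sections.
For a small $\delta>0$, the data of layer $\ell$ are encoded by a Reed--Solomon
code over $\mathbb{F}_q$ of length $K_\ell$ and dimension
$K_\ell-2\lfloor\delta K_\ell\rfloor$. The $k$th code symbol selects a column
$a_{\ell,k}$ of the $k$th section. The encoder forms
\begin{equation}\label{eq:enc}
w_\ell=\frac1{\sqrt{JK_\ell}}\sum_{k=1}^{K_\ell}a_{\ell,k},\qquad
u=\sum_{\ell=0}^{J-1}w_\ell,\qquad s=\mathbf{Q}^{1/2}u .
\end{equation}
If $\|s\|^2>\rho N$, it sends zero and we count an error.

The numbers $K_\ell=O(N/\log N)$ are specified in \eqref{eq:K}. A layer with
$K_\ell=0$ carries no data. Its $w_\ell$ is a known reference vector, drawn from
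$\CN(0,\I_n/J)$ together with the dictionary. Layer $0$ is always of this kind,
which resolves the phase ambiguity. No channel use is set aside for pilots.

For a fixed message and a random dictionary, the $w_\ell$ are i.i.d.\
$\CN(0,\I_n/J)$, so $u\sim\CN(0,\I_n)$. For any $x\in\mathbb{C}^n$ we abbreviate
$X_x=X(\mathbf{Q}^{1/2}x)$ and $G_x=G(\mathbf{Q}^{1/2}x)$. We put
$\Gamma_N=\E G_u$, so that $\Gamma_N\to\Gamma(Q)$.

\section{Successive combining decoder}\label{sec:dec}

\subsection{Maximum Likelihood Metric}
Let $Z_i$ be the $n\times r$ matrix whose $j$th block is
$\overline{y_i(j)}\,Q_j^{1/2}B_j$. For an $r\times r$ matrix $\Theta$, let
$\cB(\Theta)$ be block diagonal with blocks
$Q_j^{1/2}B_j\Theta B_j^*Q_j^{1/2}$. These definitions give
\begin{equation}\label{eq:adj}
X_x^*y_i=Z_i^*x,\qquad x^*\cB(\Theta)x=N\tr\Theta G_x .
\end{equation}
Let $p_0$ be the density of pure noise. Given $s$, the $y_i$ are independent
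with covariances $\I+X\Sigma_iX^*/D$, where $X=X(s)$. By the Woodbury identity,
\begin{equation}\label{eq:lik}
\log\frac{p(Y|s)}{p_0(Y)}=\sum_{i=1}^D\Big[\frac1D\,y_i^*XM_i(G(s))X^*y_i
-\log\det\big(\I+\Sigma_iG(s)/\beta_N\big)\Big].
\end{equation}
This would be quadratic in $s$ if the Gram matrix were constant. The decoder
works with the Hermitian matrix
\begin{equation}\label{eq:W}
W=\I_n+\cB(\bar\Sigma)-\frac1D\sum_{i=1}^DZ_iM_i(\Gamma_N)Z_i^*,
\end{equation}
which it can compute from $Y$. Note that $W\preceq(1+\|\mathbf{Q}\|)\I$. The
next lemma says that $W$ acts as the inverse of the posterior covariance of $u$.

\begin{lemma}\label{lem:stein}
Let $u\sim\CN(0,\I_n)$ and $Y=X_uH+V$.
\begin{itemize}
\item[(i)] If the $n\times n$ matrix $T$ is a function of $Y$ with
$\E\|T\|^4=O(1)$, then
\[\E\,u^*TWu=\E\tr T+O(\sqrt N).\]
\item[(ii)] Let $\phi$ be bounded and Lipschitz on
$(-\infty,1+\|\mathbf{Q}\|]$, and let $A$ be deterministic with $\|A\|=O(1)$.
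Then $u^*\phi(W)u$ and $\tr A\phi(W)$ have variance $O(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
The order bounds on random quantities in this proof hold in $L^p$ for every
finite $p$. Standard Gaussian estimates give $\|u\|,\|Y\|=O(\sqrt N)$ and
$\|H\|=O(1)$. They also give $G_u-\Gamma_N=O(N^{-1/2})$ and
$HH^*-\bar\Sigma=O(N^{-1/2})$. Let $Z=[Z_1,\dots,Z_D]$. By \eqref{eq:adj},
$\|Z^*x\|=\|X_x^*Y\|_F\le\|Y\|\,\|\mathbf{Q}^{1/2}x\|$. Hence $\|Z\|=O(\sqrt N)$
and $\|W\|=O(1)$.

(i) Up to a term free of $u$,
$\log p(Y|u,H)=2\Re\sum_iu^*Z_ih_i-u^*\cB(HH^*)u$. The gradient of
$\log p(Y|u)$ is the mean of the gradient of this expression given $(Y,u)$.
Also $\E[h_i|Y,u]=M_i(G_u)Z_i^*u/D$. Therefore
\[
\frac{\partial}{\partial\bar u}\log p(u|Y)=-Wu+e,
\]
where
\[
e=\frac1D\sum_iZ_i\big[M_i(G_u)-M_i(\Gamma_N)\big]Z_i^*u
-\cB\big(\E[HH^*|Y,u]-\bar\Sigma\big)u .
\]
Since $M_i(P)-M_i(P')=M_i(P)(P'-P)M_i(P')/\beta_N$, we have $\|e\|=O(1)$. The
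posterior is smooth and has Gaussian tails, so integration by parts gives
$\E[u^*T(-Wu+e)\,|\,Y]=-\tr T$. H\"older's inequality gives
$\E\,u^*Te=O(\sqrt N)$.

(ii) Write $h_i=(\Sigma_i/D)^{1/2}h_i'$, and view $W$ as a function of the
standard Gaussian vector $(u,H',V)$. Differentiating in any unit direction gives
$\|dY\|_F=O(1)$, hence $\|dZ\|_F=O(1)$ and
$\|dW\|_F\le2\|Z\|\,\|dZ\|_F/D=O(N^{-1/2})$. These bounds are uniform in the
direction. A Lipschitz function acts on Hermitian matrices with the same
Lipschitz constant in Frobenius norm. So both quantities have gradients of norm
$O(\sqrt N)$, and the Gaussian Poincar\'e inequality applies.
\end{proof}

\subsection{Partial Metric and Decoding Algorithm}
Fix $\epsilon\in(0,1)$, and let $W_\epsilon=\max(W,\epsilon)$ be $W$ with its
eigenvalues raised to at least $\epsilon$. Lemma \ref{lem:stein} suggests
$\exp(u^*(\I-W_\epsilon)u)$ as a substitute for the likelihood. Suppose that
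$u_\ell=w_0+\dots+w_{\ell-1}$ has been detected, and put $t=\ell/J$. The rest of
the codeword is $\CN(0,(1-t)\I)$. Integrating it out leaves the partial metric
$u_\ell^*F_tu_\ell$, where
\begin{equation}\label{eq:F}
F_t=(\I-W_\epsilon)\big(t\,\I+(1-t)W_\epsilon\big)^{-1}.
\end{equation}
In each section of the next layer, the decoder picks the column that most
increases this metric to first order. MLMP \cite{KSK} models the undetected
columns as white noise. The matrix $F_t$ accounts for their passing through the
same channel as the detected ones. This paragraph only motivates
Algorithm \ref{alg}; the proofs do not rely on it.

\begin{algorithm}[h]
\caption{Layered successive combining}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $Y$, the dictionary, $Q$, $J$, $\epsilon$.
\STATE Form $W$ from \eqref{eq:W} and diagonalise it. Set $\hat u=0$.
\FOR{$\ell=0,\dots,J-1$}
\IF{$K_\ell=0$}
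\STATE Let $\hat w_\ell$ be the known reference vector.
\ELSE
\STATE Compute $\xi=F_{\ell/J}\,\hat u$.
\STATE In each section of layer $\ell$, pick the column $a$ with the largest
$\Re(a^*\xi)$.
\STATE Decode the Reed--Solomon code and rebuild $\hat w_\ell$ by \eqref{eq:enc}.
\ENDIF
\STATE \textbf{Combine}: $\hat u\leftarrow\hat u+\hat w_\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The dictionary has $O(N^2/\log N)$ columns, and each is correlated once.
Together with forming $W$ and decoding the outer codes, this takes $O(N^3)$
arithmetic operations, in addition to one $n\times n$ eigendecomposition.

\subsection{Performance Guarantees}
\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $\rho>0$, and let $C(\rho)$ be given by \eqref{eq:C}.
Consider codes with at least $e^{NR}$ equally likely messages and
$\|s\|^2\le\rho N$ for every codeword.
\begin{itemize}
\item[(a)] If $R<C(\rho)$, there is a sequence of such codes of the form
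\eqref{eq:enc} whose block error probability under Algorithm \ref{alg} tends
to $0$.
\item[(b)] If $R>C(\rho)$, the block error probability tends to $1$ for every
sequence of such codes and every decoder.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ach} for (a) and Appendix \ref{app:con} for (b).
\end{proof}

\section{Capacity for uniform multipath}\label{sec:closed}
We say that the channel has a \emph{uniform profile with $\nu$ taps} if every
$\Sigma_i=\I$ and, under $\pi$, $B=\I_{N_t}\otimes b^*$ for a unit vector
$b\in\mathbb{C}^\nu$ with $\int bb^*d\pi=\I/\nu$. The main example is
\eqref{eq:taps} with i.i.d.\ Rayleigh taps. Another is $\nu$ independently
fading subbands of equal width. For $\alpha>0$, define
\begin{equation}\label{eq:c}
c_\alpha(x)=
\begin{cases}
x-\alpha\log\left(1+\dfrac x\alpha\right), & 0\le x\le\sqrt\alpha,\\[3mm]
\log\dfrac{x(1+x)}{\alpha+x}
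+\alpha\left[\dfrac1x-\log\left(1+\dfrac1x\right)\right], & x>\sqrt\alpha .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:closed}
Assume (A1)--(A3) and a uniform profile with $\nu$ taps, and put
$\alpha=\nu\beta$. The equation $xc_\alpha'(x)=c_\alpha(x)$ has exactly one
positive root $x_\star$, and the following hold.
\begin{itemize}
\item[(a)] If $\rho\ge N_tx_\star$, then $C(\rho)=N_t\,c_\alpha(\rho/N_t)$, and
the white spectrum $Q=(\rho/N_t)\I$ is optimal.
\item[(b)] For every $\rho>0$, $C(\rho)\le\rho\,c_\alpha(x_\star)/x_\star$.
Hence the minimum energy per bit is $E_b/N_0=x_\star\log2/c_\alpha(x_\star)$.
\item[(c)] For the flat SIMO channel, $C(\rho)=c_\beta(\rho)$ for every $\rho>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:closed}.
\end{proof}

As $\alpha\to0$, $c_\alpha(x)$ tends to the coherent value $\log(1+x)$. In the
flat SIMO case, the breakpoint $\rho=\sqrt\beta$ is where the largest eigenvalue
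of $YY^*$ separates from the noise spectrum \cite{BBP}. Algorithm \ref{alg}
achieves capacity on both sides of it.

If the channel is used over many independent blocks under an average power
constraint, its capacity is the \emph{ergodic capacity}
$C_N^{\rm erg}(\rho)=N^{-1}\sup I(s;Y)$. The supremum is over input laws with
$\E\|s\|^2\le\rho N$.

\begin{corollary}\label{cor:erg}
Under (A1)--(A3), for every $\rho>0$, $C_N^{\rm erg}(\rho)$ converges to the
value at $\rho$ of the least concave majorant of $C$. For a uniform profile,
\[
\lim_{N\to\infty}C_N^{\rm erg}(\rho)=
\begin{cases}
\rho\,c_\alpha(x_\star)/x_\star, & \rho\le N_tx_\star,\\
N_t\,c_\alpha(\rho/N_t), & \rho\ge N_tx_\star .
\end{cases}
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:erg}.
\end{proof}

\section{Comparison with pilot-aided transmission}\label{sec:pat}

\subsection{Rate of the Pilot-Aided Receiver}
Consider the flat SIMO channel and the pilot-aided transmission (PAT) benchmark
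of \cite{KSK}. One pilot has energy $pN$ and the data have energy $(\rho-p)N$.
The receiver forms the minimum mean squared error (MMSE) estimate
$\hat h\in\mathbb{C}^D$ of the fading vector $h$ from the pilot alone. It then
decodes from the output of maximal ratio combining. By the law of large numbers,
$\|\hat h\|^2$ and $\hat h^*h$ both tend to $\Lambda(p)=p/(\beta+p)$. The
combined channel therefore has limiting SNR $(\rho-p)\Lambda(p)$. Its Gaussian
capacity at the best $p\in(0,\rho)$ is
\[
R_{\rm PAT}=\log\Big(1+\big(\sqrt{\beta+\rho}-\sqrt\beta\big)^2\Big).
\]

\begin{proposition}\label{prop:pat}
For the flat SIMO channel, $R_{\rm PAT}<C(\rho)$ for all $\rho,\beta>0$. For
fixed $\rho$, $R_{\rm PAT}/C(\rho)\to1/2$ as $\beta\to\infty$.
\end{proposition}
\begin{proof}
Here $U(\rho,P)=\log(1+\rho\Lambda(P))+\int_P^\rho(\Lambda(x)-\Lambda(P))dx$.
Let $p$ be optimal. If $P\ge p$, then $U\ge\log(1+\rho\Lambda(p))>R_{\rm PAT}$.
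If $P<p$, then, since $\log(1+x)$ has slope at most one,
\[
U\ge\log\big(1+(\rho-p)\Lambda(P)\big)+\int_p^\rho(\Lambda(x)-\Lambda(P))dx
\ge R_{\rm PAT}+\int_p^\rho(\Lambda(x)-\Lambda(p))dx .
\]
Both gaps are positive and do not depend on $P$. As $\beta\to\infty$, we have
$c_\beta(\rho)\sim\rho^2/(2\beta)$ and $R_{\rm PAT}\sim\rho^2/(4\beta)$.
\end{proof}

\subsection{Numerical Values}
Table \ref{tab} evaluates the two limiting formulas. The first column has the
ratio $D/N=4/64$ that appears in the simulations of \cite{KSK}. The entries are
not finite-length predictions.

\begin{table}[h]
\centering
\caption{Flat SIMO rates in nats at $\rho=1$ (coherent capacity $0.693$)}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
$\beta$ & $1/16$ & $1/4$ & $1$ & $4$\\\hline
$C(\rho)$ & $0.652$ & $0.547$ & $0.307$ & $0.107$\\\hline
$R_{\rm PAT}$ & $0.476$ & $0.324$ & $0.158$ & $0.054$\\\hline
\end{tabular}
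\end{table}

\section{Conclusion}\label{sec:conc}
We found the capacity of non-coherent Rayleigh channels with a fixed number of
taps and transmit antennas, when the receive array grows in proportion to the
block length. SPARCs with successive combining achieve it in cubic time. The
reason is that one matrix computed from the received block behaves as the
inverse posterior covariance of the codeword. Three questions remain open here:
a number of taps that grows with the block length, non-Gaussian fading, and the
speed of convergence to capacity.

\appendices

\section{Two properties of the capacity formula}\label{app:U}
For $E,Q\succ0$, put $d(E,Q)=\tr Q^{-1}E-N_t-\log\det Q^{-1}E$.

\begin{lemma}\label{lem:U}
(i) For $\rho>0$, the supremum in \eqref{eq:C} may be restricted to regular
spectra.

(ii) If $Q$ takes finitely many values, all positive definite, then
\begin{equation}\label{eq:V}
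\inf_{P\succeq0}U(Q,P)=\inf_{0\prec E\preceq Q}
\Big\{\psi(\Gamma(Q))-\psi(\Gamma(Q-E))+\int d(E,Q)\,d\pi\Big\},
\end{equation}
where $E$ ranges over spectra.
\end{lemma}

\begin{proof}
(i) Given $\eta>0$, partition the compact support of $\pi$ into finitely many
\emph{cells} of diameter at most $\eta$, each with positive measure and null
boundary. To do so, cover the support by much smaller balls with null
boundaries, make them disjoint, and merge each null piece with a nearby piece of
positive measure.

Let $U^\circ$ be \eqref{eq:U} with each factor $B$, including those in $\Gamma$,
replaced by a fixed point of its cell. We have
$|\log\det(\I+QA)-\log\det(\I+QA')|\le\|A-A'\|\tr Q$ for $A,A'\succeq0$. The
bracket in \eqref{eq:U} is $1$-Lipschitz in $\Gamma$ for the trace norm, because
$0\preceq\Lambda\preceq\I$. Thus, for every $P$,
\begin{equation}\label{eq:cell}
|U(Q,P)-U^\circ(Q,P)|\le4\eta\int\tr Q\,d\pi .
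\end{equation}
Averaging $Q$ over each cell preserves the power and the bracket in $U^\circ$.
By concavity, it does not decrease the first term of $U^\circ$. So cellwise
constant spectra lose at most $8\eta\rho$. Finally, replace such a $Q$ by the
regular spectrum $(1-2\eta)Q+\eta\rho\I/N_t$. This changes $U$ by $O(\eta\rho)$,
uniformly in $P$.

(ii) For $A\succeq0$,
\begin{equation}\label{eq:dual}
\log\det(\I+QA)=\min_{E\succ0}\{\tr AE+d(E,Q)\},
\end{equation}
with minimiser $E=(Q^{-1}+A)^{-1}\preceq Q$. We apply this with
$A=B\Lambda(P)B^*$, for which $\int\tr AE\,d\pi=\tr\Lambda(P)\Gamma(E)$. Given
$E$, the choice $P=\Gamma(Q-E)$ makes $U(Q,P)$ at most the expression in braces
in \eqref{eq:V}. Given $P$, let $E$ be the minimiser in \eqref{eq:dual}. Then
\[
U(Q,P)=\psi(\Gamma(Q))-\big[\psi(P)+\tr\Lambda(P)(\Gamma(Q-E)-P)\big]
+\int d(E,Q)\,d\pi ,
\]
and the bracket here is at most $\psi(\Gamma(Q-E))$ by convexity.
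\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:ach}
Fix a regular $Q$ and $\epsilon\in(0,1)$. We first express the rate of
Algorithm \ref{alg} through $\log\det W_\epsilon$, and then bound this
determinant from below.

\begin{lemma}\label{lem:code}
For suitable $J$, $\delta$ and $K_\ell$, Algorithm \ref{alg} achieves, with
vanishing block error probability, any given rate below
\[
\liminf_{N\to\infty}\frac1N\,
\E\big[n-u^*W_\epsilon u+\log\det W_\epsilon\big].
\]
\end{lemma}

\begin{proof}
\emph{Rate allocation.} For $t\in[0,1]$, put
\[
g_N(t)=\frac1N\,\E\Big[u^*\big(2tF_t-t^2F_t^2\big)u
-\tr\big(2tF_t+t(1-t)F_t^2\big)\Big].
\]
The spectrum of $W_\epsilon$ lies in $[\epsilon,1+\|\mathbf{Q}\|]$. So the $g_N$
are bounded and Lipschitz, uniformly in $N$. For
$f_t=(1-\lambda)/(t+(1-t)\lambda)$ with $\lambda>0$, we have
$\int_0^1(1-tf_t)^2dt=\lambda$, $\int_0^1f_t\,dt=-\log\lambda$ and
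$\partial_tf_t=-f_t^2$. The last identity gives
$\int_0^1t(1-t)f_t^2dt=\int_0^1(1-2t)f_t\,dt$. Hence
\begin{equation}\label{eq:area}
\int_0^1g_N(t)\,dt=\frac1N\,\E\big[n-u^*W_\epsilon u+\log\det W_\epsilon\big].
\end{equation}
Choose
\begin{equation}\label{eq:K}
K_\ell=\Big\lfloor\frac{N\,(g_N(\ell/J)-\delta)}{J\log q}\Big\rfloor
\ \text{ if }g_N(\ell/J)\ge2\delta,\qquad K_\ell=0\ \text{ otherwise.}
\end{equation}
For large $N$ we have $K_\ell\le q$, so the outer codes exist. The rate is at
least $(1-2\delta)\big(J^{-1}\sum_\ell g_N(\ell/J)-2\delta\big)-o(1)$. For large
$J$ and small $\delta$, this is as close to \eqref{eq:area} as we wish.

\emph{The statistic of one layer.} Fix a message and draw the dictionary at
random. Since $\|s\|^2/N\to\int\tr Q\,d\pi<\rho$ in probability, we may ignore
the power test. Fix a layer with $K=K_\ell>0$, and put $t=\ell/J$, $F=F_t$ and
$g=g_N(t)$. If the earlier layers are correct, the decoder uses $\xi=Fu_\ell$.
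It is enough to show that the layer is decoded from this vector with probability
tending to one.

The output $Y$ depends on the dictionary only through $u$. Given $(u,Y)$, the
pair $(u_\ell,w_\ell)$ is therefore Gaussian with mean $(tu,u/J)$. The
covariance of $u_\ell$ is $t(1-t)\I$, and the cross-covariance is $-(t/J)\I$. So
\[
\hat g=\frac1N\big(2J\,\Re(w_\ell^*\xi)-\|\xi\|^2\big)
\]
has conditional mean
\[
\frac1N\big[2t(u^*Fu-\tr F)-t^2u^*F^2u-t(1-t)\tr F^2\big]
\]
and conditional variance $O((n+\|u\|^2)/N^2)$. By Lemma \ref{lem:stein}(ii),
$\hat g-g\to0$ in probability. We may thus assume $\hat g\ge g-\delta/2>0$. Then
$\Re(w_\ell^*\xi)>0$, and $(J\,\Re(w_\ell^*\xi)-\|\xi\|^2)^2\ge0$ gives
\begin{equation}\label{eq:snr}
\big(J\,\Re(w_\ell^*\xi)\big)^2/\|\xi\|^2\ge N\hat g .
\end{equation}

\emph{Section errors.} Condition on $w_0,\dots,w_{J-1}$ and $Y$, and give the
column $a$ the score $\sqrt2\,\Re(a^*\xi)/\|\xi\|$. Unused columns have standard
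normal scores. The $K$ used columns are i.i.d.\ Gaussian vectors conditioned to
have average $\sqrt{J/K}\,w_\ell$. Each of their scores is therefore Gaussian
with variance $1-1/K$ and mean $\zeta=\sqrt{2J/K}\,\Re(w_\ell^*\xi)/\|\xi\|>0$.
By \eqref{eq:K} and \eqref{eq:snr},
\[
\zeta^2\ge\frac{2N\hat g}{JK}\ge\frac{g-\delta/2}{g-\delta}\,2\log q
\ge(1+2\eta)^2\,2\log q
\]
for some $\eta>0$ that does not depend on $N$, because $g$ is bounded.

A section is correct if its used column scores above $(1+\eta)\sqrt{2\log q}$
and all its other columns score below this level. The Gaussian tail bound shows
that this fails with probability at most $q^{-\eta^2}+q^{-2\eta}$. By Markov's
inequality, at most $\delta K$ sections are wrong with probability tending to
one, and the outer code corrects them.

A union bound over the $J$ layers shows that the error probability, averaged
over dictionaries, tends to zero uniformly in the message. Some fixed dictionary
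does at least as well as this average.
\end{proof}

\begin{lemma}\label{lem:det}
$\liminf_N N^{-1}\E\log\det W_\epsilon\ge\inf_{P\succeq0}U(Q,P)$.
\end{lemma}

\begin{proof}
Let $\Omega=W_\epsilon^{-1}$. It commutes with $W$ and satisfies
$\Omega\preceq\I/\epsilon$, $\Omega W\preceq\I$ and $\Omega W\Omega\preceq\Omega$.
Given $(u,H,V)$, draw an auxiliary vector $x\sim\CN(0,\Omega)$. Its conditional
law depends only on $Y$, so
\begin{equation}\label{eq:dp}
I(x;V)\le I(x;Y).
\end{equation}
We estimate both sides. Pass to a subsequence along which the lower limit in the
lemma is attained and $\E G_x$ converges to a matrix $G$. Given $Y$, the entries
of $G_x$ have variance $O(1/N)$. Their conditional means have the form
$N^{-1}\tr A\Omega$ with $A$ deterministic and bounded. By
Lemma \ref{lem:stein}(ii), $G_x\to G$ in probability. Put $\Gamma=\Gamma(Q)$ and
$P=\Gamma-G$.

\emph{Step 1: $P\succeq0$.} Fix $\Theta\succeq0$ and let
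$A=\cB(\Theta)\succeq0$. Lemma \ref{lem:stein}(i), with $T=A\Omega$ and with
$T=W\Omega A\Omega$, gives
\begin{align*}
0\le\E\|A^{1/2}(u-\Omega Wu)\|^2
&=\tr A-2\,\E\tr A\Omega+\E\tr A\Omega W\Omega+o(N)\\
&\le\tr A-\E\tr A\Omega+o(N).
\end{align*}
By \eqref{eq:adj}, the last expression is $N\tr\Theta P+o(N)$. Hence
$P\succeq0$. Write $\Lambda=\Lambda(P)$.

\emph{Step 2: the right side of \eqref{eq:dp}.} Mutual information is at most
the mean divergence of the conditional law from any fixed law. With the fixed
law $\CN(0,(\I+\cB(\Lambda))^{-1})$, this gives
\begin{equation}\label{eq:up}
I(x;Y)\le\E\tr\Omega-n+N\tr\Lambda G+\E\log\det W_\epsilon
-\log\det(\I+\cB(\Lambda))+o(N).
\end{equation}

\emph{Step 3: the left side of \eqref{eq:dp}.} Write $M_i=M_i(\Gamma_N)$ and
\[
S(x,V)=\frac1D\sum_iv_i^*X_xM_iX_x^*v_i .
\]
By \eqref{eq:adj} and \eqref{eq:W}, $S(x,Y)=x^*(\I+\cB(\bar\Sigma)-W)x$. Since
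$\tr\Omega W\le n$,
\begin{equation}\label{eq:ES}
\E S(x,Y)\ge\E\tr\Omega-n+N\tr\bar\Sigma G-o(N).
\end{equation}
Given $(u,H,V)$, the vector $x$ is centred with covariance at most
$\I/\epsilon$. Hence
\[
\E\|X_x^*(Y-V)\|_F^2=O(\E\|X_uH\|_F^2)=O(N).
\]
Also $\|X_x^*V\|_F=O(N)$ in every $L^p$. By the Cauchy--Schwarz inequality,
$\E S(x,V)=\E S(x,Y)+O(\sqrt N)$. Moreover $\E S(x,V)^2=O(N^2)$.

Choose $\eta_N\to0$ so slowly that the event
$\mathcal{E}=\{\|G_x-G\|\le\eta_N\}$ has probability tending to one. The
eigenvalues of $M_i\Gamma_N/\beta_N$ are $\lambda/(1+\lambda)$, where $\lambda$
runs over those of $\Sigma_i\Gamma_N/\beta_N$. They are thus below one by a
uniform margin. On $\mathcal{E}$, Step 1 gives $G_x\preceq\Gamma_N+o(1)\I$, so
the same holds for $M_iG_x/\beta_N$ when $N$ is large. For a fixed
$x\in\mathcal{E}$ and an independent copy $V'$ of $V$, a Gaussian integral then
gives
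\begin{align*}
-\log\E_{V'}\exp S(x,V')&=\sum_i\log\det(\I-M_iG_x/\beta_N)
=\sum_i\log\frac{\det(\I+\Sigma_i(\Gamma_N-G_x)/\beta_N)}
{\det(\I+\Sigma_i\Gamma_N/\beta_N)}\\
&=N\big[\psi(\Gamma)-\psi(P)-\tr\bar\Sigma G\big]+o(N),
\end{align*}
uniformly on $\mathcal{E}$. For $x\in\mathcal{E}$ we use the Donsker--Varadhan
inequality
\[
\KL(p_{V|x}\|p_V)\ge\E[S(x,V)|x]-\log\E_{V'}\exp S(x,V').
\]
For other $x$ we use $\KL\ge0$. Restricting $\E S(x,V)$ to $\mathcal{E}$ costs
$o(N)$, by the second moment bound. With \eqref{eq:ES}, we obtain
\begin{equation}\label{eq:low}
I(x;V)\ge\E\tr\Omega-n+N[\psi(\Gamma)-\psi(P)]-o(N).
\end{equation}

Combining \eqref{eq:dp}, \eqref{eq:up} and \eqref{eq:low},
\[
\frac1N\E\log\det W_\epsilon\ge\frac1N\log\det(\I+\cB(\Lambda))
+\psi(\Gamma)-\psi(P)-\tr\Lambda(\Gamma-P)-o(1).
\]
By (A3) and the regularity of $Q$, the right side tends to $U(Q,P)$.
\end{proof}

To finish the proof of Theorem \ref{thm:main}(a), let $T$ be the spectral
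projection of $W$ onto $(\epsilon,\infty)$. Then
$W_\epsilon\preceq TW+\epsilon\I$, so Lemma \ref{lem:stein}(i) gives
$\E\,u^*W_\epsilon u\le(1+\epsilon)n+o(N)$. By Lemmas \ref{lem:code} and
\ref{lem:det}, every rate below $\inf_PU(Q,P)-\epsilon N_t$ is achieved. By
Lemma \ref{lem:U}(i), this exceeds any given $R<C(\rho)$ for a suitable regular
$Q$ and a small $\epsilon$.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:con}
The next lemma exchanges the antennas, one at a time, for coherent Gaussian
observations of $X(s)$. It also holds along subsequences of $N$.

\begin{lemma}\label{lem:con}
Let $s$ be a sequence of random inputs with $\|s\|^2\le\rho_NN$, where
$\rho_N\to\rho\ge0$. Suppose that $G(s)$ takes values in a set whose diameter
tends to zero. Then $\limsup_NN^{-1}I(s;Y)\le C(\rho)$.
\end{lemma}

\begin{proof}
Write $X=X(s)$ and $\bar G=\E G(s)$. For $\Theta\succeq0$, let
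$O_\Theta=X\Theta^{1/2}+V'$, where $V'$ has fresh i.i.d.\ $\CN(0,1)$ entries.
Let $f_i(\Theta)$ be the divergence of the law of $(y_1,\dots,y_i,O_\Theta)$
from its law under pure noise. Put
\[
m_i(\Theta)=\frac1N\,\E\,\hat X^*\hat X,\qquad
\hat X=\E[X|y_1,\dots,y_i,O_\Theta].
\]
Given $s$, the divergence of $y_k$ from noise is $\psi_k(G(s))/\beta_N$.
Therefore
\begin{equation}\label{eq:f}
f_i(\Theta)=\frac1{\beta_N}\sum_{k\le i}\E\psi_k(G(s))+N\tr\Theta\bar G
-I(s;y_1,\dots,y_i,O_\Theta).
\end{equation}
For $\Delta\succeq0$, observing $O_{\Theta+\Delta}$ is equivalent to observing
$O_\Theta$ and $O_\Delta$ with independent noises. So $m_i$ is nondecreasing for
$\preceq$, and $0\le\tr m_i\le\rho_N$. The I-MMSE identity \cite{GSV} states
that, in a complex Gaussian channel, the derivative of mutual information with
respect to SNR is the MMSE of the input. Applied to the input $X\Delta^{1/2}$,
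conditionally on the other observations, it gives
\begin{equation}\label{eq:immse}
f_i(\Theta+\Delta)-f_i(\Theta)=N\int_0^1\tr\Delta\,m_i(\Theta+t\Delta)\,dt .
\end{equation}

\emph{Step 1: one antenna.} Fix $P\succeq0$ and put $\Lambda_i=\nabla\psi_i(P)$,
so that $0\preceq\Lambda_i\preceq\I$. Condition on
$(y_1,\dots,y_{i-1},O_\Theta)$, and let $\hat X$ be the conditional mean of $X$.
The conditional second moment of $y_i$ is $\I+A$, with
$A\succeq\hat X\Sigma_i\hat X^*/D$. Gaussians maximise entropy, so the
conditional divergence of $y_i$ from noise is at least $\tr A-\log\det(\I+A)$.
This is increasing in the eigenvalues of $A$, and so it is at least
$\psi_i(\hat X^*\hat X/N)/\beta_N$. The chain rule and the convexity of $\psi_i$
give
\begin{equation}\label{eq:one}
f_i(\Theta)-f_{i-1}(\Theta)\ge\frac1{\beta_N}
\Big[\psi_i(P)+\tr\Lambda_i\big(m_{i-1}(\Theta)-P\big)\Big].
\end{equation}

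\emph{Step 2: all antennas.} For $\theta\in[0,N^{-1/2}]$, let
$\Theta_i=\theta\I+D^{-1}\sum_{k>i}\Lambda_k$. By \eqref{eq:immse} and
monotonicity,
\[
f_{i-1}(\Theta_{i-1})-f_{i-1}(\Theta_i)
\le\frac1{\beta_N}\tr\Lambda_i\,m_{i-1}(\Theta_i+\I/D).
\]
Subtracting this from \eqref{eq:one} at $\Theta=\Theta_i$ yields
\[
f_i(\Theta_i)-f_{i-1}(\Theta_{i-1})\ge\frac{\psi_i(P)-\tr\Lambda_iP}{\beta_N}
-\frac{\tr m_{i-1}(\Theta_i+\I/D)-\tr m_{i-1}(\Theta_i)}{\beta_N}.
\]
The last numerator has the form $a(\theta+1/D)-a(\theta)$ with
$0\le a\le\rho_N$. Its average over $\theta$ is therefore at most
$\rho_N\sqrt N/D$. Let $\bar\Lambda=\nabla\bar\psi(P)$. By \eqref{eq:immse},
$f_D(\Theta_D)\le f_D(0)+\rho_N\sqrt N$ and $f_0(\Theta_0)\ge f_0(\bar\Lambda)$.
Summing over $i$ and averaging over $\theta$ gives
\[
f_D(0)\ge f_0(\bar\Lambda)+N\big[\bar\psi(P)-\tr\bar\Lambda P\big]-O(\sqrt N).
\]
We substitute \eqref{eq:f} on both sides, and bound $I(s;O_{\bar\Lambda})$ row
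by row by the Gaussian maximum entropy bound. With $\tilde Q_j=\E s_js_j^*$, the
result is
\begin{equation}\label{eq:fin}
\frac1NI(s;Y)\le\frac1N\sum_j\log\det\big(\I+\tilde Q_jB_j\Lambda(P)B_j^*\big)
+\psi(\bar G)-\psi(P)-\tr\Lambda(P)(\bar G-P)+o(1).
\end{equation}
Here we used $\bar\Lambda\to\Lambda(P)$, and the assumption on $G(s)$ to replace
$\E\bar\psi(G(s))$ by $\psi(\bar G)$.

\emph{Step 3: the limit.} We have $\bar G=N^{-1}\sum_jB_j^*\tilde Q_jB_j$. So,
apart from $o(1)$, the right side of \eqref{eq:fin} is \eqref{eq:U} with an
average over $j$ in place of $\pi$. Take the cells of diameter $\eta$ from
Appendix \ref{app:U}. As there, replace $B_j$ by the fixed point of its cell,
and $\tilde Q_j$ by its average over that cell. This lowers the right side by at
most $4\eta\rho_N$.

The fraction of indices in each cell tends to the positive measure of that cell.
The cell averages are thus bounded. Pass to a subsequence along which the upper
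limit in the lemma is attained and these averages converge. Their limits define
a spectrum $Q$ with $\int\tr Q\,d\pi\le\rho$, and $Q$ does not depend on $P$.
By \eqref{eq:cell}, for every $P$,
\[
\limsup_N\frac1NI(s;Y)\le U^\circ(Q,P)+4\eta\rho\le U(Q,P)+8\eta\rho .
\]
Taking the infimum over $P$ bounds the left side by $C(\rho)+8\eta\rho$. Now let
$\eta\to0$.
\end{proof}

To prove Theorem \ref{thm:main}(b), suppose that the probability of correct
decoding is at least $2\eta>0$ along a subsequence. We may take the decoder to
be deterministic. At least a fraction $\eta$ of the messages are decoded
correctly with probability at least $\eta$. Sort these messages by Gram matrix
into $N^{O(1)}$ classes of diameter $1/N$, and let $\mathcal{M}$ be the largest
class. Then $\log|\mathcal{M}|\ge NR-O(\log N)$.

Let the message be uniform on $\mathcal{M}$, and let $p(Y)$ be the output
density. For a message $m$ with codeword $s^{(m)}$, put
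$\imath_m(Y)=\log(p(Y|s^{(m)})/p(Y))$. For any codeword, the gradient of
\eqref{eq:lik} in $Y$ has Frobenius norm at most
\[
2\|X\|\,\|X^*Y\|_F/D\le2\rho\|Y\|/\beta_N .
\]
The gradient of $\log(p/p_0)$ is a posterior average of these gradients, so it
obeys the same bound. Given $m$, the matrix $Y$ is Gaussian with covariance at
most $(1+\rho/\beta_N)\I$, and $\E\|Y\|^2=O(N)$. By the Poincar\'e inequality,
$\imath_m(Y)$ has conditional variance $O(N)$, uniformly in $m$.

Let $\mu_m$ be its conditional mean. For large $N$, given $m$, we have
$\imath_m(Y)\le\mu_m+N^{2/3}$ with probability at least $1-\eta/2$. The decoding
region of $m$ therefore has $p$-measure at least
$(\eta/2)\exp(-\mu_m-N^{2/3})$. These regions are disjoint, and the average of
the $\mu_m$ is $I(s;Y)$. Jensen's inequality gives
\[
\log|\mathcal{M}|\le I(s;Y)+N^{2/3}+\log(2/\eta).
\]
Lemma \ref{lem:con} now shows that $R\le C(\rho)$.\hfill$\square$

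\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}
For a spectrum $A$, put $\cT(A)=\nu\int A\otimes bb^*\,d\pi$. Then $\cT(\I)=\I$
and $\Gamma(A)=\cT(A)/\nu$. With $\chi(x)=x-\alpha\log(1+x/\alpha)$,
\eqref{eq:psi} becomes
\[
\psi(\Gamma(A))=\frac1\nu\tr\chi(\cT(A)).
\]
Diagonalise $A(B)=\sum_m\lambda_mp_mp_m^*$. For $\omega=(B,m)$, write
$\lambda_\omega=\lambda_m$ and $z_\omega=p_m\otimes b$. Let $\sigma$ be $\nu$
times the product of $\pi$ and the counting measure on $\{1,\dots,N_t\}$. Then,
for any function $f$,
\begin{equation}\label{eq:frame}
\cT(f(A))=\int f(\lambda)\,zz^*d\sigma,\qquad
\int f(\lambda)\,d\sigma=\nu\int\tr f(A)\,d\pi,\qquad
\int zz^*d\sigma=\I,\qquad \|z\|=1 .
\end{equation}
The next inequality compares the multipath channel with independently fading
subbands. Its proof uses the standard covariance identity for determinantal
projection processes \cite{Sos}, which we derive directly.

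\begin{lemma}\label{lem:sz}
Let $A$ take finitely many values. If $f_0$ and $f_1-f_0$ are nondecreasing, then
\[
\log\det\cT(\exp f_1(A))-\log\det\cT(\exp f_0(A))
\ge\nu\int\tr(f_1-f_0)(A)\,d\pi .
\]
\end{lemma}
\begin{proof}
Write $f_\omega=f(\lambda_\omega)$ and $T_f=\cT(\exp f(A))$. Define
\[
\Delta(f)=\log\det T_f-\int f_\omega\,d\sigma,\qquad
K_f(\omega,\omega')=\exp\Big(\frac{f_\omega+f_{\omega'}}2\Big)\,
z_\omega^*T_f^{-1}z_{\omega'} .
\]
The claim is $\Delta(f_1)\ge\Delta(f_0)$. By \eqref{eq:frame},
$\int|K_f(\omega,\omega')|^2d\sigma(\omega')=K_f(\omega,\omega)$ and
$K_0(\omega,\omega)=1$. The derivative of $\Delta$ in a direction $\phi$ is
$\Delta'(f)[\phi]=\int\phi_\omega(K_f(\omega,\omega)-1)d\sigma$, which vanishes
at $f=0$. The second derivative is
\begin{align*}
\Delta''(f)[\phi,\gamma]
&=\int\phi_\omega\gamma_\omega K_f(\omega,\omega)\,d\sigma
-\iint\phi_\omega\gamma_{\omega'}|K_f(\omega,\omega')|^2d\sigma\,d\sigma\\
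&=\frac12\iint(\phi_\omega-\phi_{\omega'})(\gamma_\omega-\gamma_{\omega'})
|K_f(\omega,\omega')|^2d\sigma\,d\sigma .
\end{align*}
This is nonnegative when $\phi$ and $\gamma$ are nondecreasing. Hence
$\Delta'(f)[\phi]=\int_0^1\Delta''(tf)[\phi,f]\,dt\ge0$ whenever $f$ and $\phi$
are nondecreasing. Apply this along the segment from $f_0$ to $f_1$, with
$\phi=f_1-f_0$.
\end{proof}

\emph{Step 1: the scalar problem.} Let $k(x)=x-1-\log x$ and
\[
\Phi(x,\theta)=\chi(x)-\chi(x-\theta)+k(\theta/x),\qquad0<\theta\le x .
\]
Then
\[
\partial_\theta\Phi=(x-\theta)\Big[\frac1{\alpha+x-\theta}-\frac1{x\theta}\Big].
\]
So the minimum over $\theta$ is at $\min\{x,(\alpha+x)/(1+x)\}$, and
substitution shows that it equals $c_\alpha(x)$. From \eqref{eq:c}, $c_\alpha$
is continuously differentiable, with derivative $x/(\alpha+x)$ for
$x\le\sqrt\alpha$ and
\[
c_\alpha'(x)=\frac{\alpha}{x(\alpha+x)}+\frac{1-\alpha/x^2}{1+x}
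\qquad\text{for }x\ge\sqrt\alpha .
\]
In particular, it is increasing. For the flat SIMO channel, \eqref{eq:V} reads
$\inf_PU(x,P)=\min_\theta\Phi(x,\theta)$. This proves (c).

\emph{Step 2: a supporting line.} Suppose that $x_0>0$ satisfies
$x_0c_\alpha'(x_0)\le c_\alpha(x_0)$. Let $\tau$ be the tangent line of
$c_\alpha$ at $x_0$, so that $\tau(0)\ge0$. Since $c_\alpha$ is strictly convex
on $[0,\sqrt\alpha]$ and vanishes at $0$, we have $x_0>\sqrt\alpha$. Put
\[
\kappa=\frac1{1+x_0},\qquad\theta(x)=\min\{x,\kappa(\alpha+x)\},\qquad
\Psi(x)=\Phi(x,\theta(x)),\qquad\Psi(0)=0 .
\]
For $x\le\alpha/x_0$, $\Psi=\chi$ is strictly convex. For larger $x$,
\begin{align*}
\Psi(x)&=\kappa(\alpha+x)\Big(1+\frac1x\Big)-1+\alpha\log(1-\kappa)
+\log\frac{x}{\kappa(\alpha+x)},\\
\Psi''(x)&=\frac\alpha{x^3}\Big[2\kappa
-\frac{x}{\alpha+x}\Big(1+\frac{x}{\alpha+x}\Big)\Big].
\end{align*}
The bracket decreases from $\kappa-\kappa^2>0$ to $2\kappa-2<0$. The two pieces
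have equal derivatives at $\alpha/x_0$, because $\partial_\theta\Phi(x,x)=0$.
Hence $\Psi$ is strictly convex on some interval $[0,x_1]$ and strictly concave
on $[x_1,\infty)$.

By Step 1, $\Psi\ge c_\alpha$ with equality at $x_0$. So $\tau$ is also tangent
to $\Psi$ at $x_0$. If $x_0\le x_1$, strict convexity would give $\tau(0)<0$.
Thus $x_0>x_1$. Concavity gives $\Psi\le\tau$ on $[x_1,\infty)$. Convexity and
the values at $0$ and $x_1$ extend this to $[0,x_1]$. In summary,
\begin{equation}\label{eq:tan}
c_\alpha\le\Psi\le\tau\ \text{ on }[0,\infty),\qquad
\Psi(x)<\tau(x)\ \text{ for }x\notin\{0,x_0\}.
\end{equation}

If $x_0$ is a root of $xc_\alpha'=c_\alpha$, then $\tau$ passes through the
origin. By \eqref{eq:tan}, $x_0$ is then the unique maximiser of
$c_\alpha(x)/x$. This ratio tends to zero at $0$ and at $\infty$. So there is
exactly one positive root $x_\star$, and \eqref{eq:tan} applies to every
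$x_0\ge x_\star$.

\emph{Step 3: upper bound.} Let $x_0\ge x_\star$, let $Q$ be regular, and take
$E=\theta(Q)$ in \eqref{eq:V}. The expression in braces is
\[
\int\tr\big[\theta(Q)+k(Q^{-1}\theta(Q))\big]d\pi
-\beta\big[\log\det\cT(\alpha\I+Q)-\log\det\cT(\alpha\I+Q-\theta(Q))\big].
\]
We apply Lemma \ref{lem:sz} with $f_1(x)=\log(\alpha+x)$ and
\[
f_0(x)=\log(\alpha+x-\theta(x))=\log\max\{\alpha,(1-\kappa)(\alpha+x)\}.
\]
Both $f_0$ and $f_1-f_0=\min\{\log(1+x/\alpha),-\log(1-\kappa)\}$ are
nondecreasing. Using $\nu\beta=\alpha$, then \eqref{eq:tan} and the positive
slope of $\tau$, we get
\[
\inf_PU(Q,P)\le\int\tr\Psi(Q)\,d\pi\le N_t\,\tau(\rho/N_t).
\]
By Lemma \ref{lem:U}(i),
\begin{equation}\label{eq:line}
C(\rho)\le N_t\,\tau(\rho/N_t)\qquad
\text{for all }\rho>0\text{ and all }x_0\ge x_\star .
\end{equation}
The choice $x_0=\rho/N_t$ gives the upper bound in (a). The choice
$x_0=x_\star$ gives the inequality in (b).

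\emph{Step 4: lower bound.} Let $Q=x\I$ with $x=\rho/N_t$, and let
$0\prec E\preceq Q$. Use \eqref{eq:frame} with $A=E$. Let $e_1,\dots,e_r$ be an
orthonormal eigenbasis of $\cT(E)$. Its eigenvalues are
$\theta_a=\int\lambda\,|e_a^*z|^2d\sigma\in(0,x]$, and each $|e_a^*z|^2d\sigma$
is a probability measure. Jensen's inequality, summed over $a$, gives
\[
\sum_ak(\theta_a/x)\le\int k(\lambda/x)\,d\sigma=\nu\int d(E,Q)\,d\pi .
\]
So the expression in braces in \eqref{eq:V} is at least
$\nu^{-1}\sum_a\Phi(x,\theta_a)\ge N_tc_\alpha(x)$, since $r=\nu N_t$. This
proves (a). It also shows that the inequality in (b) is an equality at
$\rho=N_tx_\star$, which gives the minimum energy per bit.\hfill$\square$

\section{Proof of Corollary \ref{cor:erg}}\label{app:erg}
Let $\bar C$ be the least concave majorant of $C$ on $[0,\infty)$. Taking
$P=\Gamma(Q)$ in \eqref{eq:C} shows that
$0\le C(\rho)\le N_t\log(1+\rho/N_t)$, so $\bar C$ is finite. By
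Theorem \ref{thm:main}(a) and Fano's inequality, for each power $\rho'$ there
are inputs with $I(s;Y)\ge NC(\rho')-o(N)$. Mutual information is concave in the
input law. Mixing such inputs gives $\liminf_NC_N^{\rm erg}(\rho)\ge\bar C(\rho)$.

For the converse, let $L\ge C$ be an affine function with
$L(\rho)=\bar C(\rho)$. It is nonnegative and nondecreasing on $[0,\infty)$. Fix
$A>\rho$. Sort the inputs with $\|s\|^2\le AN$ into $N^{O(1)}$ classes, in each
of which $\|s\|^2/N$ and $G(s)$ vary by at most $1/N$. Put the remaining inputs
in one further class. Conditioning on the class lowers $I(s;Y)$ by at most
$O(\log N)$.

Given a bounded class of maximal power $\rho'$, the mutual information is at
most $NL(\rho')+o(N)$, uniformly over classes and input laws. Otherwise a
subsequence along which $\rho'$ converges would contradict Lemma \ref{lem:con}.
The bounded classes therefore contribute at most $NL(\rho)+o(N)$.

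The last class has probability $p\le\rho/A$ and mean power at most $\rho/p$.
Reveal $H$ to the receiver and use $\E HH^*\preceq\I$. This bounds the
contribution of the class by $pNN_t\log(1+\rho/(pN_t))$, which is increasing in
$p$. Hence
\[
\limsup_NC_N^{\rm erg}(\rho)\le\bar C(\rho)+\frac{\rho N_t}{A}\log(1+A/N_t).
\]
Letting $A\to\infty$ proves the first statement.

For a uniform profile, the lines in \eqref{eq:line} also bound $\bar C$. With
Theorem \ref{thm:closed}(a) and $C(0)=0$, this gives the stated
formula.\hfill$\square$

\end{document}
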